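# A short proof of the exact risk formulas for reference panel-based estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic risk scores are often fitted by combining summary statistics from one cohort with a covariance matrix estimated from another, the reference panel. Su, Sun, Yang and Zhao (2024) described the resulting $L_1$ regularized estimator in high dimensions, for a general covariance, by developing a non-separable matrix version of approximate message passing (AMP). We give a short proof of their theorem. It rests on Gordon's classical comparison inequality and one subgradient inequality, and it applies to every convex penalty minimized at the origin. We also reduce their fixed point equations to a level crossing of one convex function. The theorem holds whenever these equations are solvable. If the ratio of predictors to panel subjects has a limit above one, solvability requires the tuning parameter to exceed a positive threshold. Below that threshold, the estimator itself fails to exist with high probability.

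## 1 Introduction

Polygenic prediction usually has to proceed without individual records. A genome-wide association study with genotypes $X\in\mathbb R^{n_x\times p}$ and phenotypes $y_x$ releases $X^{\mathsf T}y_x$ but not $X^{\mathsf T}X$. Methods such as lassosum (Mak et al., 2017) obtain the missing correlations from an independent panel $W\in\mathbb R^{n_w\times p}$. The basic estimators of this kind are

$$
\hat\beta_{\rm LW}(\lambda)\in\arg\min_{\beta}\ \frac{\|W\beta\|^2}{2n_w}-\frac{\beta^{\mathsf T}X^{\mathsf T}y_x}{n_x}+\frac{\lambda}{\sqrt p}\|\beta\|_1 \tag{1}
$$

and

$$
\hat\beta_{\rm RW}(\lambda)=(W^{\mathsf T}W/n_w+\lambda I_p)^{-1}X^{\mathsf T}y_x/n_x. \tag{2}
$$

Li et al. (2022) obtained rates for (1) under sparsity, and Zhao et al. (2024) studied (2) with random matrix theory. The main theorem of Su et al. (2024, Theorem 3) concerns (1) when $p$, $n_x$ and $n_w$ are proportional. It states that pseudo-Lipschitz functions cannot distinguish $\hat\beta_{\rm LW}(\lambda)$ from a thresholded Gaussian observation of an inflated signal. Their proof establishes state evolution for a new class of AMP algorithms and then shows that one such algorithm converges to (1). Both stages are long, which suggests a question.

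> *Can the law of the estimator be read directly from its objective function?*

Gaussian comparison offers such a route for the ordinary lasso, whose risk was first derived through AMP by Bayati and Montanari (2012). Stojnic (2013) and Thrampoulidis et al. (2015) combined the inequality of Gordon (1985, 1988) with convex duality. Miolane and Montanari (2021) and Celentano et al. (2023) used this method to describe the law of the lasso for isotropic and correlated designs, respectively. These two papers are the closest to ours. We follow their plan of showing that an auxiliary objective grows away from an explicit candidate minimizer. A different approach, by interpolation, was recently developed for losses with bounded slope (Zhang et al., 2026).

The lasso results just cited do not cover (1), because the panel carries no response. Their auxiliary objective gains curvature from a term $(\sigma_\epsilon^2+\|v\|^2)^{1/2}$, where $\sigma_\epsilon>0$ is the noise level. Here that term becomes $\|v\|$, which is flat along rays. Moreover, the objective in (1) need not be bounded below.

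We make three contributions. First, we prove the theorem of Su et al. by a direct argument, given in Section S.1. Its core is inequality (S.4), which follows from the definition of a subgradient and controls both the direction and the length of a near-minimizer. Second, we settle existence and uniqueness for the fixed point equations with a convex function of one variable. This also avoids the infinite-dimensional variational problems used for related equations by Celentano et al. (2023) and Bellec and Koriyama (2023). Last, we correct the range of the theorem. Su et al. assert solvability for every $\lambda>0$, which is true exactly when $\lim p/n_w\le1$. In the remaining case we find the sharp threshold. No result of their paper is used in our proofs.

**Table 1. The steps of the two proofs.**

| Step | Su et al. (2024) | This paper |
|---|---|---|
| Randomness of $X$ and $W$ | State evolution for non-separable matrix AMP | Gordon's inequality and one conditioning |
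| Locating the minimizer | Ornstein–Uhlenbeck semigroup, Kashin's theorem, subgradient counts, sparse singular values | Inequality (S.4) |
| Fixed point | Generalized Stokes theorem over active sets, then calibration | One convex function |

**Paper overview.** Section 2 gives the model and Section 3 illustrates the results for isotropic features. Section 4 treats a general covariance, Section 5 treats the $L_2$ penalty, and Section 6 concludes. The Appendix contains the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B_R$ for its closed ball of radius $R$, $\langle x,y\rangle_\Sigma=x^{\mathsf T}\Sigma y$ and $\|x\|_\Sigma^2=\langle x,x\rangle_\Sigma$. The trace of a Jacobian is denoted by $\operatorname{Div}$. A random vector is $o_P(1)$ if its norm tends to zero in probability. Functions $\phi^p$ are *uniformly pseudo-Lipschitz* if, for some $K$ independent of $p$,

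$$
|\phi^p(x)-\phi^p(y)|\le K(1+\|x\|+\|y\|)\|x-y\|.
$$

Throughout, $N\sim N(0,1)$, $Z\sim N(0,I_p)$ and $z=Z/\sqrt p$.

## 2 Reference panel-based estimators

### 2.1 The model

The training and test responses are $y_x=X\beta_0+\epsilon_x$ and $y_s=S\beta_0+\epsilon_s$, with $S\in\mathbb R^{n_s\times p}$. We condition on $\beta_0,\epsilon_x,\epsilon_s$ and regard them as deterministic. Remark 2 covers random signals.

**Condition 1.** As $p\to\infty$, the ratios $p/n_x$, $p/n_s$, $p/n_w$ tend to $\gamma_x,\gamma_s,\gamma_w\in(0,\infty)$.

**Condition 2.** We have $X=X_0\Sigma^{1/2}$, $S=S_0\Sigma^{1/2}$ and $W=W_0\Sigma^{1/2}$, where all entries of $X_0,S_0,W_0$ are independent $N(0,1)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[c,C]\subset(0,\infty)$.

**Condition 3.** We have finite limits $\|\beta_0\|_\Sigma^2\to m^2>0$, $\|\epsilon_x\|^2/n_x\to\sigma_x^2$ and $\|\epsilon_s\|^2/n_s\to\sigma_s^2$.

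The heritabilities are $h_x^2=m^2/(m^2+\sigma_x^2)$ and $h_s^2=m^2/(m^2+\sigma_s^2)$. We set

$$
\sigma^2=\gamma_xm^2/h_x^2,\qquad \eta_\lambda(y)=\arg\min_w\big\{\tfrac12\|w-y\|_\Sigma^2+\lambda\|w\|_1\big\}.
$$

The next condition is needed only to discuss solvability of the fixed point equations.

**Condition 4.** For all $\theta,\lambda>0$, the following limit exists:

$$
D_\lambda(\theta)=\lim_{p\to\infty}p^{-1}\,\mathbb E\big\|\eta_\lambda(\sqrt p\,\beta_0+\theta\Sigma^{-1/2}Z)\big\|_\Sigma^2 .
$$

These conditions are contained in the setting of Su et al. In particular, the minimum defining $\eta_\lambda(y)$ equals $\frac12\|y\|_\Sigma^2-\frac12\|\eta_\lambda(y)\|_\Sigma^2$. Condition 4 therefore follows from their Condition 5, with the signal scaled as in their proofs.

### 2.2 Estimators and risk measures

Let $J=J_p:\mathbb R^p\to\mathbb R$ be convex and minimized at $0$. We study minimizers $\hat\beta$ of

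$$
\mathcal C(\beta)=\frac{\|W\beta\|^2}{2n_w}-\frac{\beta^{\mathsf T}X^{\mathsf T}y_x}{n_x}+J(\beta). \tag{3}
$$

The choices $J=\lambda\|\cdot\|_1/\sqrt p$ and $J=\lambda\|\cdot\|^2/2$ give (1) and (2). Accuracy is measured by the squared error $\|\hat\beta-\beta_0\|_\Sigma^2$ and by the out-of-sample $R^2$,

$$
A^2(\hat\beta)=\frac{\langle y_s,S\hat\beta\rangle^2}{\|y_s\|^2\,\|S\hat\beta\|^2}.
$$

## 3 The $L_1$ estimator with isotropic features

### 3.1 Asymptotic results

For $\Sigma=I_p$, the results of Section 4 take a scalar form. They recover Theorem 1 of Su et al., together with its range of validity.

**Corollary 1.** *Assume Conditions 1–3 with $\Sigma=I_p$. Suppose that the empirical law of the entries of $\sqrt p\,\beta_0$ converges, weakly and in second moment, to the law of $\bar\beta$. Take $\bar\beta$ independent of $N$. Let $\bar\eta$ be $(1+b)\bar\beta+\tau N$ soft-thresholded at level $\lambda(1+b)$. The equations*

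$$
\tau^2=(1+b)^2\sigma^2+\gamma_w\mathbb E\bar\eta^2,\qquad \frac b{1+b}=\gamma_w\mathbb P(\bar\eta\ne0)
$$

*have a solution with $\tau>0$ and $1+b>0$ if and only if*

$$
\inf_{\zeta>0}\big\{\sigma^2\zeta^2+\gamma_w\mathbb E(|N+\zeta\bar\beta|-\lambda\zeta)_+^2\big\}<1 .
$$

*The solution is then unique and, in probability,*

$$
\|\hat\beta_{\rm LW}-\beta_0\|^2\to\mathbb E(\bar\eta-\bar\beta)^2,\qquad
A^2(\hat\beta_{\rm LW})\to h_s^2\,\frac{(\mathbb E\bar\beta\bar\eta)^2}{\mathbb E\bar\beta^2\;\mathbb E\bar\eta^2}.
$$

### 3.2 A case study with a small panel

An elementary argument shows that $\lambda$ must be restricted when $\gamma_w>1$. Let $v$ be the projection of $u=X^{\mathsf T}y_x/n_x$ onto $\ker W$. Since $\|v\|_1\le\sqrt p\,\|v\|$, the objective in (1) satisfies

$$
\mathcal C(tv)\le t\|v\|(\lambda-\|v\|),\qquad t>0.
$$

The kernel is a uniformly distributed subspace of dimension $p-n_w$, independent of $u$. Also $\|u\|^2\to m^2+\sigma^2$, by (S.2) below. Hence $\|v\|^2\to(1-1/\gamma_w)(m^2+\sigma^2)$ in probability. If $\lambda^2$ is below this limit, (1) has no minimizer with probability tending to one. Dun et al. (2024) describe a related null-space effect for Bayesian risk scores.

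## 4 The $L_1$ estimator with general $\Sigma$

### 4.1 A theorem for convex penalties

For $\tau>0$ and $b>-1$, define

$$
\operatorname{prox}_b(y)=\arg\min_\beta\big\{\tfrac12\|\beta-y\|_\Sigma^2+(1+b)J(\beta)\big\},\qquad
Y_{\tau,b}=(1+b)\beta_0+\tau\Sigma^{-1/2}z .
$$

The fixed point equations are

$$
\begin{aligned}
\tau^2&=(1+b)^2\sigma^2+\gamma_w\lim_{p\to\infty}\mathbb E\|\operatorname{prox}_b(Y_{\tau,b})\|_\Sigma^2,\\
\frac b{1+b}&=\lim_{p\to\infty}\frac1{n_w}\mathbb E\operatorname{Div}\operatorname{prox}_b(Y_{\tau,b}).
\end{aligned} \tag{4}
$$

As in Su et al., a *solution* has $\tau>0$ and $1+b>0$. We call it *nondegenerate* if the limit in the first equation is positive. This is automatic for the $L_1$ and $L_2$ penalties.

**Theorem 1.** *Assume Conditions 1–3. Let $(\tau_*,b_*)$ be a nondegenerate solution of (4), and put $\beta_*=\operatorname{prox}_{b_*}(Y_{\tau_*,b_*})$. Let $\phi^p:\mathbb R^p\times\mathbb R^p\to\mathbb R$ be uniformly pseudo-Lipschitz, and let $\varepsilon>0$. With probability tending to one, (3) has a minimizer, and every minimizer $\hat\beta$ satisfies*

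$$
|\phi^p(\hat\beta,\beta_0)-\mathbb E\phi^p(\beta_*,\beta_0)|<\varepsilon .
$$

### 4.2 Solving the fixed point equations

Now take $J=\lambda\|\cdot\|_1/\sqrt p$ with $\lambda>0$. Then $\operatorname{prox}_b(y)=p^{-1/2}\eta_{\lambda(1+b)}(\sqrt p\,y)$, and (4) is exactly the system of Su et al. Define

$$
\psi_\lambda(\zeta)=\zeta^2\{\sigma^2+\gamma_wD_\lambda(1/\zeta)\},\qquad\zeta>0 .
$$

**Proposition 1.** *Under Conditions 1–4, $\psi_\lambda$ is strictly convex and continuously differentiable. With $\zeta=(1+b)/\tau$, system (4) is equivalent to*

$$
\psi_\lambda(\zeta)=1,\qquad \frac1{1+b}=\frac{\zeta\psi_\lambda'(\zeta)}2 . \tag{5}
$$

*It has a solution if and only if $\inf\psi_\lambda<1$, and the solution is then unique.*

The variable $\zeta$ is taken from Su et al., who vary it with $\alpha=\lambda\zeta$ held fixed. Holding $\lambda$ fixed instead removes the calibration between $\alpha$ and $\lambda$.

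The next result identifies the admissible tuning parameters. It is not needed for the proof of the main theorem.

**Proposition 2.** *Under Conditions 1–4, there is $\lambda_c\in[0,\infty)$ with the following properties.*

*(a) System (4) has a solution if and only if $\lambda>\lambda_c$.*

*(b) If $\gamma_w\le1$, then $\lambda_c=0$. If $\gamma_w>1$, then $\lambda_c^2\ge c(1-1/\gamma_w)(m^2+\sigma^2)$.*

*(c) If $0<\lambda<\lambda_c$, the objective in (1) is unbounded below with probability tending to one.*

**Remark 1.** For $\gamma_w>1$, this corrects Proposition 4 of Su et al. Step 2 of their proof concludes that $\tau_*\cdot(1+b_*)^{-1}$ reaches zero because its second factor does. However, the first equation in (4) keeps this product at least $\sigma$.

### 4.3 Asymptotic results

We can now state the main theorem of Su et al.

**Theorem 2.** *Assume Conditions 1–3. Let $\lambda>0$, and let $(\tau_*,b_*)$ solve (4) for the $L_1$ penalty. Then $\hat\beta_{\rm LW}(\lambda)$ exists with probability tending to one. For any choice of minimizer and any uniformly pseudo-Lipschitz $\phi^p$,*

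$$
\phi^p\big(\hat\beta_{\rm LW}(\lambda),\beta_0\big)
=\mathbb E\,\phi^p\Big(\tfrac1{\sqrt p}\,\eta_{\lambda(1+b_*)}\big\{(1+b_*)\sqrt p\,\beta_0+\tau_*\Sigma^{-1/2}Z\big\},\ \beta_0\Big)+o_P(1). \tag{6}
$$

Thus (6) holds whenever its right-hand side is defined. Under Condition 4 this means all $\lambda>\lambda_c$, and in particular all $\lambda>0$ when $\gamma_w\le1$. The risk formulas in Theorem 4 of Su et al. are the $L_1$ case of the following corollary.

**Corollary 2.** *In the setting of Theorem 1 or Theorem 2,*

$$
\|\hat\beta-\beta_0\|_\Sigma^2=\mathbb E\|\beta_*-\beta_0\|_\Sigma^2+o_P(1),\qquad
A^2(\hat\beta)=h_s^2\,\frac{(\mathbb E\langle\beta_0,\beta_*\rangle_\Sigma)^2}{\|\beta_0\|_\Sigma^2\;\mathbb E\|\beta_*\|_\Sigma^2}+o_P(1).
$$

**Remark 2 (Random signals).** Suppose that the signal and noise are random and independent of the three matrices. Suppose also that the limits in Condition 3 and (4) hold in probability, with $\mathbb E$ conditional on $\beta_0$. Every subsequence has a further subsequence on which they hold almost surely. Conditioning and dominated convergence then give the same conclusions.

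One may instead let $\mathbb E$ average over $\beta_0$ as well. In that reading, (6) implies that every uniformly pseudo-Lipschitz function of $\beta_0$ alone is within $o_P(1)$ of its mean, so this property is necessary. It also makes the two readings agree. Indeed, $\|\beta_0\|_\Sigma^2$ and the conditional expectations in (4) and (6) are such functions; for the divergence, use (S.3).

## 5 The $L_2$ estimator

The ridge estimator needs no separate analysis. The following corollary gives Theorems 6 and 7 of Su et al.

**Corollary 3.** *Assume Conditions 1–3, and let $(\tau_*,b_*)$ solve (4) for $J=\lambda\|\cdot\|^2/2$ with $\lambda>0$. The conclusions of Theorem 1 and Corollary 2 hold for $\hat\beta_{\rm RW}(\lambda)$, with*

$$
\beta_*=\{I_p+\lambda(1+b_*)\Sigma^{-1}\}^{-1}\{(1+b_*)\beta_0+\tau_*\Sigma^{-1/2}z\}.
$$

## 6 Discussion

The proof separates the roles of the two datasets. The training data supply a Gaussian linear term with noise level $\sigma$. The panel adds an independent Gaussian term and multiplies the population curvature by $1/(1+b_*)$, which explains the inflated signal in (6). Sparsity plays no part, so Theorem 1 also covers elastic net, group and sorted $L_1$ penalties at nondegenerate solutions of (4). We do not address non-Gaussian genotypes, or the behavior of (1) at $\lambda=\lambda_c>0$, where (4) has no solution.

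# Appendix

## S.1 Proofs for Section 4.1

### S.1.1 Classical facts

1. *Gordon's inequality* (Gordon, 1985, Theorem 1.1). Let $(U_{ij})$ and $(U'_{ij})$ be finite centered Gaussian arrays with $\mathbb EU_{ij}U_{kl}\ge\mathbb EU'_{ij}U'_{kl}$, and with equality when $i=k$. For any constants $d_{ij}$, the variable $\min_i\max_j(U_{ij}+d_{ij})$ stochastically dominates $\min_i\max_j(U'_{ij}+d_{ij})$. Approximation by finite nets extends this to continuous processes and shifts on compact index sets.

2. *Gaussian calculus.* If $w$ has independent centered Gaussian coordinates with variances at most $\nu$, then $\operatorname{Var}\phi(w)\le\nu\,\mathbb E\|\nabla\phi(w)\|^2$ for pseudo-Lipschitz $\phi$. This is the Poincaré inequality (Boucheron et al., 2013, Chapter 3). For Lipschitz $V:\mathbb R^p\to\mathbb R^p$, we have $\mathbb E\langle z,V(z)\rangle=p^{-1}\mathbb E\operatorname{Div}V(z)$ (Stein, 1981).

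3. *Convex analysis* (Rockafellar, 1970, Sections 31 and 37). Minimum and maximum commute for a continuous convex–concave function on a product of compact convex sets. Euclidean proximal maps are 1-Lipschitz. If $f$ is the support function of a compact convex set $Q$, its proximal map $P$ is the identity minus the projection onto $Q$. In that case $\nabla\operatorname{dist}^2(\cdot,Q)=2P$ and $f(P(x))=\langle x-P(x),P(x)\rangle$.

### S.1.2 Two supporting lemmas

Change variables to $v=\Sigma^{1/2}\beta$, and put

$$
\mu=\Sigma^{1/2}\beta_0,\quad u=\frac{X_0^{\mathsf T}y_x}{n_x},\quad G=\frac{W_0}{\sqrt{n_w}},\quad f(v)=J(\Sigma^{-1/2}v),\quad H(v)=f(v)-\langle u,v\rangle .
$$

Let $g\sim N(0,I_p/n_w)$ and $\xi\sim N(0,I_{n_w}/n_w)$ be independent of each other and of the data. Then $\|g\|^2\to\gamma_w$ and $\|\xi\|\to1$ in probability. The objective (3) and its auxiliary version are

$$
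F(v)=\tfrac12\|Gv\|^2+H(v),\qquad L(v)=\tfrac12\big(\|\xi\|\|v\|-\langle g,v\rangle\big)_+^2+H(v). \tag{S.1}
$$

The first lemma is the comparison argument of Gordon (1988) and Thrampoulidis et al. (2015). We include its derivation.

**Lemma S.1.** *For a deterministic nonempty compact set $T\subset\mathbb R^p$ and $t\in\mathbb R$,*

$$
\mathbb P(\min_TF<t)\le2\,\mathbb P(\min_TL<t).
$$

*If $T$ is also convex, then $\mathbb P(\min_TF>t)\le2\,\mathbb P(\min_TL>t)$.*

*Proof.* Condition on $u$, and take an independent $\omega\sim N(0,1/n_w)$. For $v\in T$ and $r\in B_M\subset\mathbb R^{n_w}$, set

$$
U_{v,r}=\langle r,Gv\rangle+\omega\|v\|\|r\|,\qquad U'_{v,r}=\|v\|\langle\xi,r\rangle-\|r\|\langle g,v\rangle,\qquad d_{v,r}=H(v)-\tfrac12\|r\|^2 .
$$

The covariance of $U$ minus that of $U'$ is

$$
n_w^{-1}\big(\|v\|\|v'\|-\langle v,v'\rangle\big)\big(\|r\|\|r'\|-\langle r,r'\rangle\big).
$$

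It is nonnegative, and it vanishes if $v=v'$ or $r=r'$. Restricting to $\{\omega\le0\}$ and applying Fact 1 gives

$$
\tfrac12\,\mathbb P\big(\min_v\max_r\{\langle r,Gv\rangle+d\}<t\big)\le\mathbb P\big(\min_v\max_r\{U'+d\}<t\big).
$$

Restricting to $\{\omega\ge0\}$ and applying Fact 1 to $-U,-U',-d$, with the indices exchanged, gives

$$
\tfrac12\,\mathbb P\big(\max_r\min_v\{\langle r,Gv\rangle+d\}>t\big)\le\mathbb P\big(\max_r\min_v\{U'+d\}>t\big).
$$

For convex $T$, we may replace $\max\min$ by $\min\max$ in the last inequality. The left side is unchanged by Fact 3, and the right side can only increase. For each realization, the two min–max values equal $\min_TF$ and $\min_TL$ once $M$ is large. Let $M\to\infty$ and average over $u$. ∎

The second lemma merges the training noise with $g$.

**Lemma S.2.** *Let $\rho>0$ and $\theta=(\sigma^2+\gamma_w\rho^2)^{1/2}$. On an enlarged probability space there is $z\sim N(0,I_p/p)$ such that*

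$$
u+\rho g=\mu+\theta z+o_P(1).
$$

*Moreover, if $V=V_p:\mathbb R^p\to\mathbb R^p$ are deterministic and uniformly Lipschitz, with $\|V(0)\|$ bounded, then*

$$
\langle g,V(z)\rangle=\frac{\gamma_w\rho}\theta\,\mathbb E\langle z,V(z)\rangle+o_P(1).
$$

*Proof.* Let $q=\mu/\|\mu\|$. The response $y_x=\|\mu\|X_0q+\epsilon_x$ is independent of $X_0(I-qq^{\mathsf T})$. Hence, with an independent $N$,

$$
z_1=p^{-1/2}\big\{(I-qq^{\mathsf T})X_0^{\mathsf T}y_x/\|y_x\|+Nq\big\}\sim N(0,I_p/p).
$$

By Chebyshev's inequality, $\langle X_0q,y_x\rangle/n_x=\|\mu\|+o_P(1)$ and $\sqrt p\,\|y_x\|/n_x=\sigma+o_P(1)$. Therefore

$$
u=\frac{\langle X_0q,y_x\rangle}{n_x}\,q+\frac{\sqrt p\,\|y_x\|}{n_x}\Big(z_1-\frac{Nq}{\sqrt p}\Big)=\mu+\sigma z_1+o_P(1). \tag{S.2}
$$

Put $z=(\sigma z_1+\rho_pg)/\theta$, where $\rho_p=\rho(\gamma_wn_w/p)^{1/2}\to\rho$. This proves the first claim.

The variable $\langle g,V(z)\rangle$ is a uniformly pseudo-Lipschitz function of $(z_1,g)$, so its variance is $O(1/p)$ by Fact 2. Its mean follows from $\mathbb E[g\mid z]=\{p\rho_p/(n_w\theta)\}z$. ∎

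### S.1.3 Proof of Theorem 1

Let $s>0$ be given by $s^2=\lim\mathbb E\|\beta_*\|_\Sigma^2$, and set

$$
a=\frac1{1+b_*},\qquad\theta=a\tau_*,\qquad\rho=as,\qquad R=s+1 .
$$

The first equation in (4) reads $\theta^2=\sigma^2+\gamma_w\rho^2$. Take $z$ from Lemma S.2. All $o_P(1)$ terms below are uniform over $v\in B_R$. With $\ell(v)=\|v\|-\langle g,v\rangle$, we have $L(v)=\frac12\ell(v)_+^2+H(v)+o_P(1)$.

**Step 1: The candidate minimizer.** Put $x=\mu+\theta z$. By the definition of $\beta_*$,

$$
V:=\Sigma^{1/2}\beta_*=\arg\min_v\big\{\tfrac a2\|v\|^2-\langle x,v\rangle+f(v)\big\}.
$$

The map $x\mapsto V$ is $(1/a)$-Lipschitz and vanishes at $0$. By Fact 2, every uniformly pseudo-Lipschitz function of $V$ is within $o_P(1)$ of its mean, and

$$
\mathbb E\langle z,V\rangle=\frac{\tau_*}p\,\mathbb E\operatorname{Div}\operatorname{prox}_{b_*}(Y_{\tau_*,b_*}). \tag{S.3}
$$

By the second equation in (4), this tends to $\tau_*(1-a)/\gamma_w$. Using Lemma S.2, we obtain, in probability,

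$$
\|V\|\to s,\qquad\langle g,V\rangle\to(1-a)s,\qquad\ell(V)\to\rho .
$$

Let $\mathcal M(x)$ be the minimum value in the definition of $V$. Comparing minimizers gives

$$
|\mathcal M(x)-\mathcal M(x')|\le a^{-1}\max(\|x\|,\|x'\|)\,\|x-x'\|,
$$

so $\mathcal M(x)$ also concentrates. Since $H(V)=\mathcal M(x)-\frac a2\|V\|^2+\rho\langle g,V\rangle+o_P(1)$, there are deterministic $t_p$ with $L(V)=t_p+o_P(1)$.

**Step 2: Growth away from the candidate.** Let $e=V/\|V\|$, which is defined with probability tending to one. Put $\Delta(v)=\|v\|-\langle e,v\rangle\ge0$. Optimality of $V$ says that

$$
x-u-aV=\rho(g-e)+o_P(1)
$$

is a subgradient of $H$ at $V$. Since $\langle g-e,v\rangle=\Delta(v)-\ell(v)$ and $\Delta(V)=0$,

$$
H(v)-H(V)\ge\rho\Delta(v)-\rho\ell(v)+\rho^2+o_P(1).
$$

Add $\frac12\ell(v)_+^2-\frac12\rho^2$ and use $\ell\le\ell_+$. This yields

$$
\boxed{\,L(v)-L(V)\ \ge\ \rho\,\Delta(v)+\tfrac12\{\ell(v)_+-\rho\}^2+o_P(1).\,} \tag{S.4}
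$$

The first term controls the direction of $v$. Indeed, $w=v-\|v\|e$ satisfies $\|w\|^2=2\|v\|\Delta(v)\le2R\Delta(v)$.

The second term then controls the length. As $\langle g,e\rangle\to1-a$, we have $\ell(v)=a\|v\|-\langle g,w\rangle+o_P(1)$. Taking positive parts and recalling that $\rho=as$ gives

$$
a\,\big|\|v\|-s\big|\le|\ell(v)_+-\rho|+\sqrt{\gamma_w}\,\|w\|+o_P(1).
$$

Finally, $\|v-V\|\le\|w\|+\big|\|v\|-s\big|+o_P(1)$. Hence there is $k>0$, depending only on $a,s,\gamma_w$, such that

$$
L(v)\ge t_p+k\|v-V\|^2+o_P(1),\qquad v\in B_R. \tag{S.5}
$$

**Step 3: Transfer to the estimator.** Write $\varphi(v)=\phi^p(\Sigma^{-1/2}v,\beta_0)$. On $B_R$, this function is $K$-Lipschitz for some $K>0$ independent of $p$. Consider the deterministic compact set

$$
T=\{v:\|v\|=R\}\ \cup\ \{v\in B_R:|\varphi(v)-\mathbb E\varphi(V)|\ge\varepsilon\}.
$$

With probability tending to one, $\|V\|\le s+\frac12$ and $|\varphi(V)-\mathbb E\varphi(V)|\le\varepsilon/2$. Then $\operatorname{dist}(V,T)\ge\delta:=\min\{1/2,\varepsilon/(2K)\}$. By (S.5) and Step 1,

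$$
\min_TL\ge t_p+k\delta^2+o_P(1),\qquad\min_{B_R}L\le t_p+o_P(1).
$$

Apply the first part of Lemma S.1 to $T$ and the second to $B_R$. With probability tending to one,

$$
\min_{B_R}F\le t_p+\tfrac13k\delta^2<t_p+\tfrac23k\delta^2\le\min_TF .
$$

On this event, $F>\min_{B_R}F$ on the boundary of $B_R$, and by convexity also outside $B_R$. Thus $F$ has a global minimizer, and all its minimizers lie in $B_R\setminus T$. This is the assertion of the theorem. ∎

## S.2 Proofs for Sections 4.2 and 4.3

For the $L_1$ penalty, $f$ is the support function of $\lambda Q$, where $Q=p^{-1/2}\Sigma^{-1/2}[-1,1]^p$. Let $P$ be its proximal map, so that $\|P(x)\|=\operatorname{dist}(x,\lambda Q)$. With $a=1/(1+b)$ and $\theta=a\tau$, homogeneity of $f$ gives

$$
\Sigma^{1/2}\operatorname{prox}_b(Y_{\tau,b})=a^{-1}P(\mu+\theta z). \tag{S.6}
$$

Multiplication by $\Sigma^{1/2}$ turns $Q$ into a cube. Hence, for $\alpha\ge0$,

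$$
c\operatorname{dist}^2(x,\alpha Q)\le\frac1p\sum_{j=1}^p\big(|\sqrt p\,(\Sigma^{1/2}x)_j|-\alpha\big)_+^2\le C\operatorname{dist}^2(x,\alpha Q). \tag{S.7}
$$

### S.2.1 Proof of Theorem 2

For $x=\mu+\theta z$, each $\sqrt p\,(\Sigma^{1/2}x)_j$ is Gaussian with variance at least $c\theta^2$. Keep only its tail on the side of its mean. Then (S.7) gives

$$
\mathbb E\|P(\mu+\theta z)\|^2\ge C^{-1}\,\mathbb E(\sqrt c\,\theta N-\lambda)_+^2>0 . \tag{S.8}
$$

By (S.6), every solution of (4) is nondegenerate, and Theorem 1 applies. ∎

### S.2.2 Proof of Proposition 1

The function $D=D_\lambda$ is the pointwise limit of $D_p(\theta)=\mathbb E\operatorname{dist}^2(\mu+\theta z,\lambda Q)$. By Fact 3, $D_p'(\theta)=2\,\mathbb E\langle z,P(\mu+\theta z)\rangle$, which is 2-Lipschitz in $\theta$. Thus

$$
\Big|\frac{D_p(\theta+\delta)-D_p(\theta)}\delta-D_p'(\theta)\Big|\le|\delta| .
$$

Letting $p\to\infty$ and then $\delta\to0$ shows that $D'$ exists, equals $\lim D_p'$, and is continuous. By (S.6) and the identity (S.3), which holds for every $(\tau,b)$, system (4) becomes

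$$
\theta^2=\sigma^2+\gamma_wD(\theta),\qquad a=1-\frac{\gamma_wD'(\theta)}{2\theta}.
$$

With $\zeta=1/\theta$, we have $\zeta\psi_\lambda'(\zeta)/2=\psi_\lambda(\zeta)-\gamma_wD'(\theta)/(2\theta)$. The system is therefore equivalent to (5).

Next, $\psi_\lambda(\zeta)=\Psi(\zeta,\lambda\zeta)$, where

$$
\Psi(\zeta,\alpha)=\sigma^2\zeta^2+\gamma_w\limsup_{p\to\infty}\mathbb E\operatorname{dist}^2(z+\zeta\mu,\alpha Q),\qquad\zeta,\alpha\ge0 .
$$

Since $Q$ is convex, $\operatorname{dist}(x,\alpha Q)$ is jointly convex in $(x,\alpha)$. (Convexity of the distance to a dilated set is used similarly by Amelunxen et al., 2014.) Squaring this nonnegative function, averaging and taking upper limits preserve convexity. So $\Psi$ is convex, and the term $\sigma^2\zeta^2$ makes $\psi_\lambda$ strictly convex with $\psi_\lambda(\infty)=\infty$.

Solutions of (5) correspond to points where $\psi_\lambda$ crosses level $1$ with positive slope. There is exactly one such point if $\inf\psi_\lambda<1$, and there is none otherwise. ∎

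### S.2.3 Proof of Proposition 2

Let $\Lambda=\{\lambda>0:\inf\psi_\lambda<1\}$ and $\lambda_c=\inf\Lambda$. By (S.7),

$$
\Psi(0,\alpha)\le\gamma_wc^{-1}\,\mathbb E(\sqrt C\,|N|-\alpha)_+^2,
$$

so we can fix $\alpha_0>0$ with $\Psi(0,\alpha_0)<1$. If $\Pi$ is the projection onto $\alpha Q$, then $\mathbb E(z-\Pi z)=0$ by symmetry. Bounding the distance by $\|z-\Pi z+\zeta\mu\|$ gives

$$
\Psi(\zeta,\alpha)\le\Psi(0,\alpha)+(\sigma^2+\gamma_wm^2)\zeta^2. \tag{S.9}
$$

**Part (a).** By (S.9), $\Psi(\zeta,\alpha_0)<1$ for small $\zeta$, so $\Lambda$ is nonempty. It is open because the finite convex function $\Psi$ is continuous on $(0,\infty)^2$.

Suppose that $\psi_\lambda(\zeta)\le1$ for some $\zeta>0$. On the open segment from $(\zeta,\lambda\zeta)$ to $(0,\alpha_0)$ we have $\Psi<1$. Along it, the ratio of the second coordinate to the first takes every value above $\lambda$. Thus $(\lambda,\infty)\subset\Lambda$. It follows that $\Lambda=(\lambda_c,\infty)$, which proves (a) by Proposition 1. It also follows that $\psi_\lambda>1$ everywhere when $\lambda<\lambda_c$.

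**Part (b).** If $\gamma_w\le1$, then $\Psi(0,0)=\gamma_w\le1$. Convexity gives $\Psi(0,\alpha)\le1-k\alpha$ on $[0,\alpha_0]$ for some $k>0$. By (S.9), $\psi_\lambda(\zeta)\le1-k\lambda\zeta+O(\zeta^2)$ as $\zeta\to0$. So every $\lambda>0$ lies in $\Lambda$.

If $\gamma_w>1$, apply the argument of Section 3.2 to $F$, using $\ker G$ and the bound $f(v)\le\lambda\|v\|/\sqrt c$. For $\lambda^2<c(1-1/\gamma_w)(m^2+\sigma^2)$, there is no minimizer with probability tending to one. Theorem 2 then shows that $\lambda\notin\Lambda$.

**Part (c).** Let $0<\lambda<\lambda_c$, so that $\gamma_w>1$. We construct a ray along which $L$ tends to $-\infty$. For $\theta>\sigma$, define

$$
\rho=\Big(\frac{\theta^2-\sigma^2}{\gamma_w}\Big)^{1/2},\qquad\kappa=\frac{D(\theta)}{\rho^2},\qquad d=\frac{\gamma_wD'(\theta)}{2\theta}.
$$

These are continuous in $\theta$, and $\psi_\lambda>1$ gives $\kappa>1$. As $\theta\downarrow\sigma$, we have $\kappa\to\infty$ by (S.8), while $d$ stays bounded. As $\theta\to\infty$, both $\kappa$ and $d$ tend to $\gamma_w>1$, because $\|P(\mu+\theta z)-\theta z\|\le\|\mu\|+\lambda/\sqrt c$. We can therefore choose $\theta$ with $d=\kappa^{3/4}$.

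Take $z$ from Lemma S.2, and put $x=\mu+\theta z$ and $v=P(x)$. In probability, $\|v\|^2\to\kappa\rho^2$ and $\langle g,v\rangle\to\rho d$. Using $f(v)=\langle x-v,v\rangle$, we obtain

$$
\|\xi\|\|v\|-\langle g,v\rangle\to\rho(\kappa^{1/2}-\kappa^{3/4})<0,
$$

$$
H(v)=\rho\langle g,v\rangle-\|v\|^2+o_P(1)\to\rho^2(\kappa^{3/4}-\kappa)<0 .
$$

With probability tending to one, $L(tv)=tH(v)\to-\infty$ as $t\to\infty$.

Now apply the second part of Lemma S.1 to $B_R$. Let $R\to\infty$, and then let the level $t$ in that lemma tend to $-\infty$. This gives

$$
\mathbb P(\inf F>-\infty)\le2\,\mathbb P(\inf L>-\infty)\to0 .\qquad\blacksquare
$$

### S.2.4 Proof of Corollary 2

The functions $\|\beta-\beta_0\|_\Sigma^2$, $\|\beta\|_\Sigma^2$ and $\langle\beta_0,\beta\rangle_\Sigma$ are uniformly pseudo-Lipschitz. Theorem 1 gives the first formula and shows that $\|\hat\beta\|_\Sigma^2\to s^2>0$ in probability.

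Given $\hat\beta$, the pairs $((S\beta_0)_i,(S\hat\beta)_i)$ are independent, identically distributed centered Gaussian vectors. Chebyshev's inequality yields

$$
\frac{\langle y_s,S\hat\beta\rangle}{n_s}=\langle\beta_0,\hat\beta\rangle_\Sigma+o_P(1),\qquad
\frac{\|S\hat\beta\|^2}{n_s}=\|\hat\beta\|_\Sigma^2+o_P(1),\qquad
\frac{\|y_s\|^2}{n_s}=\frac{m^2}{h_s^2}+o_P(1).
$$

Substituting into $A^2(\hat\beta)$ and applying Theorem 1 gives the second formula. ∎

## S.3 Proofs for Sections 3 and 5

*Proof of Corollary 1.* For $\Sigma=I_p$, the map $\eta_\lambda$ is coordinatewise soft thresholding, and its divergence almost everywhere counts the nonzero outputs. Each expectation in Condition 4, system (4) and Corollary 2 is therefore an average over $j$ of a continuous function of $\sqrt p\,\beta_{0,j}$ with at most quadratic growth. Such averages converge to the corresponding expectations under $\bar\beta$. Apply Proposition 1, Theorem 2 and Corollary 2. ∎

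*Proof of Corollary 3.* Here $\operatorname{prox}_b(y)=\{I_p+\lambda(1+b)\Sigma^{-1}\}^{-1}y$. The Gaussian part of $\beta_*$ alone gives

$$
\mathbb E\|\beta_*\|_\Sigma^2\ge\tau_*^2\{1+\lambda(1+b_*)/c\}^{-2}>0 .
$$

The solution is nondegenerate, so Theorem 1 and Corollary 2 apply. ∎
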